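\documentclass[a4paper,oneside]{amsart}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\lnn}{\ell^2(\mathbb{N})}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\KL}{KL}

\title{Exact generative sensing without coherence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Guarantees for recovery with a generative prior from samples of a unitary transform are governed by the local coherence of the generator. These bounds are at best quadratic in the latent dimension $k$, and can be exponential. We show that coherence is not needed once an exponentially small set of latent codes is excluded. For every unitary operator, and every Lipschitz generator into a Hilbert space whose range has bounded curvature relative to its size, $O(k\log\log k)$ adaptively chosen samples give exact recovery. Stable recovery holds with a similar budget. The architecture is unrestricted and the hidden layers may be infinite dimensional. Neither the exceptional set nor the curvature hypothesis can be removed. For an arbitrary $L$-Lipschitz generator, $m$ nonadaptive samples drawn from the maximal magnitudes of generated signals give mean squared error at most $(2+o(1))kL^2/\log(m/k)$. This is minimax optimal, including the constant.
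\end{abstract}

\maketitle

\section{Introduction}

Compressed sensing \cite{CRT,Donoho} recovers a structured signal from a number of measurements dictated by its degrees of freedom. When the structure is the range of a generator $G$ with $k$ latent variables, about $k$ Gaussian measurements suffice, up to logarithmic factors \cite{Bora}.

Physical devices instead return coefficients of a fixed transform $F$, such as the Fourier transform. The theory for this case \cite{Berk22,Berk23,ACD} rests on the local coherence $\alpha_j$, which is the largest value of $|(Fx)_j|$ over normalized differences $x$ of signals in the model, or over a slightly larger set. Angella, Pastore and Santacesaria \cite{APS} brought this theory to $\lnn$, seeking a sample complexity proportional to $k$ and independent of the resolution. For a ReLU network of depth $d$ and width $k_d$ their condition is
\begin{equation}\label{eq:old}
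m\gtrsim \|\alpha\|^2\,kd\log(2ek_d/k).
\end{equation}

Their work leaves three difficulties. First, $\|\alpha\|^2$ is at least of order $k$ for a $k$-dimensional model, and it can be exponentially large for very regular generators. Second, the argument excludes smooth activations and infinite dimensional hidden layers. Third, in their experiments the best sampling rule does not use differences at all: it takes the maximal magnitudes of individual generated signals.

The third observation is our starting point. We prove that, in any basis, a typical generated signal is almost dominated coefficient by coefficient by those maximal magnitudes. This follows from the Gaussian logarithmic Sobolev inequality, and it can replace coherence.

Our contributions are the following.
\begin{itemize}
\item We prove exact recovery from $O(k\log\log k)$ adaptive samples of an arbitrary unitary operator, for generators whose range has bounded relative curvature and for all latent codes outside a set of exponentially small measure (Theorem~\ref{thm:main}).
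\item For every Lipschitz generator, we prove that the maximal magnitude rule reaches any fixed accuracy with $O(k)$ nonadaptive samples (Theorem~\ref{thm:env}). This covers networks with function-valued layers, where smooth activations give a better bound than ReLU (Corollary~\ref{cor:net}).
\item We show that this rule attains the minimax error with the sharp constant, even among adaptive strategies (Theorem~\ref{thm:sharp}).
\item We show that the exceptional set, the curvature hypothesis and the exponential dependence on the curvature cannot be removed (Theorem~\ref{thm:nec}).
\end{itemize}

These results concern the number of samples. We do not claim that the decoders run in polynomial time.

\subsection{Related work}

\textit{Generative sensing with unitary measurements.}
Coherence was introduced in this context in \cite{Berk22}, where the quadratic dependence on $k$ was left as an open question. Model-adapted sampling is developed in \cite{Berk23,ACD,PSSY,DD,APS}, and exact recovery for networks with a final sigmoid is treated in \cite{SPY}. Closest to our viewpoint are the Bayesian guarantees of \cite{AH,RHSA}, which build on \cite{Jalal}. They also allow failure on a small set of signals, but for subsampled transforms they require a number of samples of order the coherence of the whole support times its metric entropy. For the generator of Theorem~\ref{thm:nec}(a), every bound proportional to $\|\alpha\|^2$ is exponential in $k$, whereas ours is $O(k\log\log k)$.

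\textit{Manifold models and optimal sampling.}
Manifolds of positive reach are stably embedded by Gaussian matrices \cite{EW}. Under coordinate sampling, the results of \cite{KT,Tr} depend on the coherence of tangent spaces, and \cite{Tr} needs a good initial guess. For linear spaces, $O(k)$ well chosen samples always suffice \cite{CP,DC}, and we use \cite{DC} as a tool. Resampling on the current tangent space of an iterative method appears in \cite{GNT}. What we add is a global initialization that needs no coherence, and a way to terminate the iteration exactly with $O(k)$ further samples.

\textit{Borrowed techniques.}
Functions with small support have large Dirichlet energy. This principle, a consequence of \cite{Gross}, also underlies \cite{KKL,Friedgut}. Our decoder is analyzed by the standard PAC-Bayesian argument \cite{Catoni}, and confidence is boosted by the median device of \cite{NY}. Rounding to randomly shifted grids in order to reuse randomness is an idea of Saks and Zhou \cite{SZ}.

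\subsection{Structure of the paper}
Section~\ref{sec:setup} describes the sampling scheme and states the results. Section~\ref{sec:ex} applies them to networks with infinite dimensional layers. The proofs are in Section~\ref{sec:proofs}, and Section~\ref{sec:concl} lists what remains open.

\section{Setup and Main Results}\label{sec:setup}

Let $F$ be a unitary operator on the complex space $\lnn$. Subspaces and dimensions are understood over $\R$. A \emph{generator} is any $L$-Lipschitz map $G\colon\R^k\to\lnn$, and $R(G)$ is its range. We write $\gamma$ for the standard Gaussian measure, $Z\sim\gamma$ for the latent code, and
\[
V=\E\|G(Z)\|^2,\qquad \En=\E\|\nabla G(Z)\|_{\rm HS}^2\le kL^2 .
\]
The known vector $\E G(Z)$ can be subtracted from the generator and from the signal. After this \emph{centering}, the Poincar\'e inequality gives $V\le\En$. For a random vector $X$ we set $\|X\|_{L^2}=(\E\|X\|^2)^{1/2}$. The constants $c,C>0$ are absolute unless stated otherwise.

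\begin{definition}
A \emph{strategy with $m$ samples} knows $F$ and $G$, reads at most $m$ coefficients $(Fx_0)_j$ of an unknown $x_0\in\lnn$, and returns $\hat x\in\lnn$. It may use randomness independent of $x_0$. It is allowed to be \emph{adaptive}, that is, to choose indices using the values already read.
\end{definition}

\subsection{Envelopes and Sampling Strategies}

The following is the Monte Carlo rule from the experiments of \cite{APS}, with Gaussian latent codes.

\begin{definition}[Envelope sampling]
Let $N\ge2$ and draw independent $z_1,\dots,z_N\sim\gamma$. The \emph{envelope} $\beta$, its sampling distribution $p$ and its box $K_\beta$ are
\[
\beta_j=\max_{i\le N}|(FG(z_i))_j|,\qquad p_j=\frac{\beta_j^2}{\|\beta\|^2},\qquad K_\beta=\{x:|(Fx)_j|\le\beta_j\ \text{for all } j\}.
\]
We set $\Delta_N^2=\E\dist(G(Z),K_\beta)^2$, with $Z$ independent of $z_1,\dots,z_N$.
\end{definition}

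Clearly $\E\|\beta\|^2\le NV$. The key fact is that the box nearly contains a new generated signal.

\begin{lemma}\label{lem:env}
For every generator and every unitary $F$,
\begin{equation}\label{eq:env1}
\Delta_N^2\le\Big(\frac{2}{\log N}+\frac6N\Big)\En .
\end{equation}
Moreover, if $G_{\le q}$ is the Hermite expansion of $G$ truncated at degree $q$, then
\begin{equation}\label{eq:env2}
\Delta_N\le\|G(Z)-G_{\le q}(Z)\|_{L^2}+3^{q/2}N^{-1/4}\sqrt V .
\end{equation}
\end{lemma}

Draw $j_1,\dots,j_m$ independently from $p$. In the notation of \cite{APS}, the data are
\[
b=SDFx_0+\eta,\qquad (SDy)_i=y_{j_i}/\sqrt{p_{j_i}} .
\]
Let $\Pi_\beta$ be the nearest point projection onto $K_\beta$, which clips the $j$-th coefficient at modulus $\beta_j$. Let $\bar b$ be $b$ with each entry clipped at modulus $\|\beta\|$. Our decoder is
\begin{equation}\label{eq:dec}
\hat x=\int\Pi_\beta G(z)\,d\hat\nu(z),\qquad d\hat\nu(z)\propto\exp\Big(-\frac{\|\bar b-SDF\Pi_\beta G(z)\|^2}{2\|\beta\|^2}\Big)d\gamma(z).
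\end{equation}
If $\beta=0$ we take no samples and set $\hat x=0$.

\subsection{Recovery Guarantees}

Our hypothesis for exact recovery is a curvature bound. It does not involve $F$.

\begin{definition}
A set $M\subseteq\lnn$ is \emph{$\tau$-flat} if for each $y\in M$ there is a subspace $T_y$ of dimension at most $k$ such that
\begin{equation}\label{eq:flat}
\dist(x-x',T_y)\le\frac{\|x-y\|+\|x'-y\|}{\tau}\,\|x-x'\|\qquad\text{for all }x,x'\in M .
\end{equation}
\end{definition}

\begin{lemma}\label{lem:flat}
Suppose that $\nabla G$ is $H$-Lipschitz in operator norm and that $\|G(z)-G(z')\|\ge\min\{\ell|z-z'|,\rho\}$ for all $z,z'$. Then $R(G)$ is $\tau$-flat with $\tau=\min\{2\ell^2/H,\rho\}$.
\end{lemma}

Typical signals lie within distance of order $L\sqrt k$ of their mean. The scale invariant measure of curvature is therefore
\[
A=\max\{1,\,kL^2/\tau^2\}.
\]

\begin{theorem}\label{thm:main}
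Let $F$ be any unitary operator and let $G$ be an $L$-Lipschitz generator with $\tau$-flat range. There is a set $\Omega\subseteq\R^k$ with
\[
\gamma(\R^k\setminus\Omega)\le\min\{1/10,\ 2e^{-ck/A}\}
\]
such that the following holds for every $\delta\in(0,1/2]$.
\begin{enumerate}
\item[(i)] \emph{Exact recovery.} There is an adaptive strategy with
\[
m\le Ck\log(1/\delta)\,\big[e^{CA}+\log\log(4k/\delta)\big]
\]
samples which, for each $x_0\in G(\Omega)$, returns $\hat x=x_0$ with probability at least $1-\delta$.
\item[(ii)] \emph{Stable recovery.} For $0<\varepsilon\le c\tau$ there is an adaptive strategy with
\[
m\le Ck\log(1/\delta)\,\big[e^{CA}+\log\log(\tau/\varepsilon)\big]
\]
samples which, for each $x_0=G(z)+x^\perp$ with $z\in\Omega$ and $\|x^\perp\|\le\varepsilon$, achieves $\|\hat x-x_0\|\le C\varepsilon$ with probability at least $1-\delta$.
\end{enumerate}
\end{theorem}

An injective linear generator already needs $k/2$ complex samples. For fixed $A$ and $\delta$, part (i) is thus optimal up to the factor $\log\log k$. Its samples are taken in $O(\log\log(4k/\delta))$ batches.

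\subsubsection{Arbitrary generators}
ReLU networks usually do not have flat range. The next result needs only Lipschitz continuity, and its sampling is nonadaptive.

\begin{theorem}\label{thm:env}
Let $F$ be unitary, let $G$ be a generator, and let $x_0=G(Z)+x^\perp$, where $(Z,x^\perp)$ is independent of the envelope and of the sampled indices. For any noise $\eta$, the decoder \eqref{eq:dec} satisfies
\begin{equation}\label{eq:envrec}
\|\hat x-x_0\|_{L^2}\le\Delta_N+4\sqrt{\frac{\En}{N}}+2\sqrt{\frac{VkN\log N}{m}}+4\|x^\perp\|_{L^2}+\frac{4\|\eta\|_{L^2}}{\sqrt m}.
\end{equation}
\end{theorem}

By \eqref{eq:env1}, after centering, the first three terms add up to at most $\varepsilon\sqrt{\En}$ for a suitable $N$ once $m\ge ke^{C/\varepsilon^2}$, where $0<\varepsilon\le1$. This budget is linear in $k$ with no logarithmic factor.

\subsection{Lower Bounds}

Let $\mathcal R(m,k)$ be the supremum, over $1$-Lipschitz generators, of the infimum of $\E\|\hat x-G(Z)\|^2$ over all strategies with $m$ noiseless samples. It does not depend on $F$.

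\begin{theorem}\label{thm:sharp}
If $m/k\to\infty$ and $\log(m/k)=o(k)$, then
\[
\mathcal R(m,k)=(2+o(1))\,\frac{k}{\log(m/k)} .
\]
The upper bound is attained by envelope sampling after centering.
\end{theorem}

Our last theorem concerns the hypotheses of Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:nec}
Let $F$ be any unitary operator.
\begin{enumerate}
\item[(a)] \emph{The exceptional set is necessary.} For every $k$ there is a generator with flat range, $A\le C$ and $\|\alpha\|^2\ge e^{k/8}$, with the following property. A strategy that achieves $\|\hat x-x_0\|\le\|x_0\|/2$ with probability at least $1/2$ for each $x_0\in R(G)$ needs $m\ge e^{k/8}/3-1$ samples.
\item[(b)] \emph{A bi-Lipschitz bound cannot replace flatness.} For fixed $\kappa\ge12$ and $k\to\infty$ there are generators with
\[
|z-z'|/\sqrt2\le\|G(z)-G(z')\|\le10\kappa|z-z'|
\]
for which every strategy with $m\le k^{\kappa/12-1}$ recovers $G(Z)$ exactly with probability $o(1)$.
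\item[(c)] \emph{Stable recovery is exponential in $A$.} For $C\le t^2\le k$ there are a generator with $\tau\ge c$ and $A\le Ct^2$, and a perturbation $x^\perp(Z)$ with $\Prob(\|x^\perp\|\le e^{-ct^2})\ge0.99$, with the following property. Every strategy with $m\le e^{ct^2}$ samples of $x_0=G(Z)+x^\perp$ has $\Prob(\|\hat x-x_0\|\ge1/4)\ge0.9$.
\end{enumerate}
\end{theorem}

\section{Examples}\label{sec:ex}

\subsection{Function-Valued Layers}
Let $\mu$ be a probability measure, for instance on a spatial domain times a set of channels. Let $\mathcal B$ be the space of bounded measurable real functions with the supremum norm. Consider
\begin{equation}\label{eq:net}
u_1=W^{(1)}z+v_1,\qquad u_{i+1}=W^{(i+1)}\sigma(u_i)+v_{i+1},\qquad G(z)=W\sigma(u_d).
\end{equation}
Here $\sigma$ acts pointwise and $v_i\in\mathcal B$. The linear maps $W^{(1)}\colon\R^k\to\mathcal B$, $W^{(i)}\colon\mathcal B\to\mathcal B$ and $W\colon L^2(\mu)\to\lnn$ have norm at most $B$, where $B\ge1$. This class includes coordinate networks, as used in functional autoencoders, and layers with integral kernels.

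\begin{corollary}\label{cor:net}
Let $G$ be as in \eqref{eq:net}, let $F$ be any unitary operator, and let $0<\varepsilon\le1/2$. After centering, noiseless envelope sampling with a suitable $N$ achieves $\|\hat x-G(Z)\|_{L^2}\le\varepsilon$ in each of the following cases:
\begin{enumerate}
\item[(i)] $\sigma$ is $1$-Lipschitz and $m\ge k\exp(C\varepsilon^{-2})$;
\item[(ii)] $\sup|\sigma^{(n)}|\le n!R^n$ for all $n\ge1$, and $m\ge k\exp(C\log^2(1/\varepsilon))$.
\end{enumerate}
Here $C$ depends only on $B$, $d$ and $R$.
\end{corollary}

Case (ii) covers GeLU, SiLU, $\tanh$ and sine, because their first derivatives are bounded and holomorphic in a strip.

\subsection{A Flat Generator}
For $t\ge1$, take the infinitely wide layer $h(z)(a,\vartheta)=\sqrt2\cos(t\langle a,z\rangle/\sqrt k+\vartheta)$, where under $\mu$ the variable $a$ is standard Gaussian and $\vartheta$ is an independent uniform phase. Then $\langle h(z),h(z')\rangle=e^{-t^2|z-z'|^2/2k}$. Let $G=Wh$, where $W$ is any operator with $\kappa^{-1}\|f\|\le\|Wf\|\le\|f\|$. We have $L\le t/\sqrt k$, and Lemma~\ref{lem:flat} applies with
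\[
H=Ct^2/k,\qquad \ell=ct/(\kappa\sqrt k),\qquad \rho=c/\kappa .
\]
Hence Theorem~\ref{thm:main} holds with $A\le Ct^2\kappa^4$, although $R(G)$ spans an infinite dimensional space.

\subsection{Non-Unitary Forward Maps}
Let $F$ be a Lipschitz map, possibly nonlinear, that is injective on $R(G)$. Then $F\circ G$ is a generator, and our results apply to it with the identity as measurement operator. In particular, if $R(F\circ G)$ is flat, Theorem~\ref{thm:main}(i) recovers $F(x_0)$ and hence $x_0$.

\section{Proofs}\label{sec:proofs}

Replacing $G$ by $FG$, we assume $F=I$ throughout. We use the following standard facts \cite{Gross,BGL}. For a real Lipschitz function $g$ and $s\ge0$,
\begin{equation}\label{eq:lsi}
\int g^2\log\frac{g^2}{\int g^2d\gamma}\,d\gamma\le2\int|\nabla g|^2d\gamma,\qquad \gamma\Big(g>\int g\,d\gamma+s\Big)\le e^{-s^2/(2\operatorname{Lip}(g)^2)} .
\end{equation}
A polynomial $P$ of degree at most $q$ satisfies $\|P\|_{L^4(\gamma)}^2\le3^q\|P\|^2_{L^2(\gamma)}$. If $G_q$ is the Hermite component of $G$ of degree $q$, then
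\begin{equation}\label{eq:herm}
\E\|\nabla^nG(Z)\|_{\rm HS}^2=\sum_q q(q-1)\cdots(q-n+1)\,\E\|G_q(Z)\|^2 .
\end{equation}
Finally, a cap $\{\vartheta_1\ge s\}$ of the unit sphere of $\R^n$ has normalized measure at most $e^{-ns^2/2}$.

\subsection{The envelope}

\begin{proof}[Proof of Lemma~\ref{lem:env}]
We have $\dist(G(z),K_\beta)^2=\sum_jg_j(z)^2$, where $g_j=(|G_j|-\beta_j)_+$ and $G_j$ is the $j$-th coordinate of $G$. Let $U_j=\gamma(|G_j|>\beta_j)$. It is the minimum of the $N$ independent variables $\gamma(|G_j|>|G_j(z_i)|)$, and each of them exceeds $u$ with probability at most $1-u$. Thus $U_j$ is stochastically dominated by the minimum of $N$ uniform variables, and
\begin{equation}\label{eq:mom}
\E U_j^s\le\prod_{i=1}^N\frac{i}{i+s}\qquad(s>0).
\end{equation}

Fix the envelope. The function $g_j$ vanishes outside a set of measure $U_j$. By Jensen's inequality, the entropy in \eqref{eq:lsi} is at least $\log(1/U_j)\int g_j^2d\gamma$. Since $|\nabla g_j|\le|\nabla G_j|$ almost everywhere,
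\[
\int g_j^2\,d\gamma\le\frac{2}{\log(1/U_j)}\int|\nabla G_j|^2d\gamma=2\int_0^\infty U_j^s\,ds\int|\nabla G_j|^2d\gamma .
\]
For $s\le1$ we have $1+s/i\ge(1+1/i)^s$, so the product in \eqref{eq:mom} is at most $(N+1)^{-s}$. For $s=1+u$ with $u\ge0$ it equals
\[
\frac1{N+1}\prod_{i=2}^{N+1}\frac{i}{i+u}\le\frac{(1+u/3)^{-2}}{N+1}.
\]
Hence $\int_0^\infty\E U_j^s\,ds\le1/\log N+3/N$. Summing over $j$ proves \eqref{eq:env1}.

Now let $P_j$ be the $j$-th coordinate of $G_{\le q}$. Then $g_j\le|G_j-P_j|+|P_j|\mathbf 1_{\{g_j>0\}}$, and
\[
\int_{\{g_j>0\}}|P_j|^2d\gamma\le\|P_j\|_{L^4(\gamma)}^2U_j^{1/2}\le3^q\|G_j\|^2_{L^2(\gamma)}U_j^{1/2}.
\]
As $\E U_j^{1/2}\le N^{-1/2}$, the triangle inequality gives \eqref{eq:env2}.
\end{proof}

\begin{lemma}\label{lem:pac}
Fix a nonnegative $\beta\in\lnn$, a signal $x_0$, and a probability measure $\nu$ on $\R^k$. Write $\KL(\nu)$ for the relative entropy of $\nu$ with respect to $\gamma$. The decoder \eqref{eq:dec} satisfies
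\[
\E\|\hat x-\Pi_\beta x_0\|^2\le8\int\|G(z)-x_0\|^2d\nu(z)+\frac{8\|\beta\|^2\KL(\nu)+12\,\E\|\eta\|^2}{m}.
\]
\end{lemma}

\begin{proof}
We may assume $\beta\ne0$. Put $\lambda=1/(4\|\beta\|^2)$ and
\begin{gather*}
r(z)=\|\Pi_\beta G(z)-\Pi_\beta x_0\|^2,\qquad l(z)=\|SD(\Pi_\beta G(z)-\Pi_\beta x_0)\|^2,\\
\hat l(z)=\|\bar b-SD\Pi_\beta G(z)\|^2 .
\end{gather*}
Vectors in $K_\beta$ vanish outside the support of $p$. So $l(z)$ is a sum of $m$ independent variables with values in $[0,1/\lambda]$ and mean $r(z)$. From $e^{-u}\le1-u/2$ on $[0,1]$ we get $\E e^{-\lambda l(z)}\le e^{-\lambda mr(z)/2}$. Therefore $\Xi=\int e^{\lambda(mr/2-l)}d\gamma$ satisfies $\E\log\Xi\le0$. By the variational formula for relative entropy,
\[
\frac m2\int r\,d\hat\nu\le\int l\,d\hat\nu+\frac{\KL(\hat\nu)+\log\Xi}{\lambda}.
\]

Clipping the entries of $SDx_0$ at modulus $\|\beta\|$ gives $SD\Pi_\beta x_0$, and clipping is a contraction. Thus $\|\bar b-SD\Pi_\beta x_0\|\le\|\eta\|$, which implies
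\[
l\le2\hat l+2\|\eta\|^2,\qquad \hat l\le2l+2\|\eta\|^2 .
\]
The Gibbs measure $\hat\nu$ minimizes $\nu\mapsto2\int\hat l\,d\nu+\KL(\nu)/\lambda$. Combining these facts,
\[
\frac m2\int r\,d\hat\nu\le4\int l\,d\nu+6\|\eta\|^2+\frac{\KL(\nu)+\log\Xi}{\lambda}.
\]
Take expectations, and use $\|\hat x-\Pi_\beta x_0\|^2\le\int r\,d\hat\nu$ and $r(z)\le\|G(z)-x_0\|^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:env}]
Condition on $\beta$, $Z$ and $x^\perp$, and apply Lemma~\ref{lem:pac} with $\nu=\mathcal N(\rho Z,(1-\rho^2)I)$ and $\rho=1-1/N$. We have
\[
\E\KL(\nu)=\frac k2\log\frac1{1-\rho^2}\le\frac k2\log N .
\]
By the Hermite expansion and \eqref{eq:herm},
\[
\E\int\|G(z)-G(Z)\|^2d\nu(z)=2\sum_q(1-\rho^q)\,\E\|G_q(Z)\|^2\le\frac{2\En}{N}.
\]
Since $\beta$ is independent of $Z$ and $\E\|\beta\|^2\le NV$, we obtain
\[
\|\hat x-\Pi_\beta x_0\|_{L^2}\le4\sqrt{\frac{\En}N}+\sqrt8\,\|x^\perp\|_{L^2}+2\sqrt{\frac{VkN\log N}m}+\sqrt{\frac{12}m}\,\|\eta\|_{L^2}.
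\]
It remains to add $\|\Pi_\beta x_0-x_0\|_{L^2}\le\Delta_N+\|x^\perp\|_{L^2}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:net}]
After centering, if $m\ge kN^2\log N$, then \eqref{eq:envrec} bounds the error by $\Delta_N+6\sqrt{\En/N}$.

In case (i), $z\mapsto\sigma(u_d(z))(\omega)$ is $B^d$-Lipschitz for each point $\omega$. Integrating its squared gradient over $\omega$ gives $\En\le B^{2d+2}$, and we conclude by \eqref{eq:env1}.

In case (ii), assume $R\ge1$. For a smooth map $u\colon\R^k\to\mathcal B$ put
\[
\phi_u(s)=\sum_{n\ge1}\frac{s^n}{n!}\sup_{z,\omega}\|\nabla^nu(z)(\omega)\|_{\rm HS}.
\]
Then $\phi_{u_1}(s)\le Bs$. Testing against unit tensors shows that an affine layer multiplies this bound by at most $B$. The Hilbert--Schmidt norm is multiplicative on tensor products, so Fa\`a di Bruno's formula gives
\[
\phi_{\sigma(u)}\le\sum_{n\ge1}(R\phi_u)^n\le2R\phi_u\qquad\text{whenever }R\phi_u\le\tfrac12 .
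\]
By induction, $\phi_{\sigma(u_d)}(1/K)\le1$ for $K=(2RB)^d$. Hence $\|\nabla^nG\|_{\rm HS}\le B\,n!K^n$ for all $n\ge1$.

For large $N$, choose $q=\lfloor\frac14\log N\rfloor$ and $n=\lfloor\sqrt q/(2K)\rfloor$. By \eqref{eq:herm},
\[
\|G(Z)-G_{\le q}(Z)\|_{L^2}^2\le B^2(2n^2K^2/q)^n\le B^22^{-n}.
\]
Also $3^{q/2}N^{-1/4}\le N^{-1/10}$. So \eqref{eq:env2} gives $\Delta_N\le Ce^{-c\sqrt{\log N}}$ with constants depending on $B,d,R$, which proves the claim.
\end{proof}

\subsection{Exact recovery}

\begin{proof}[Proof of Lemma~\ref{lem:flat}]
Let $x=G(z_1)$, $x'=G(z_2)$, $y=G(z)$, and let $T_y$ be the range of $\nabla G(z)$. If $\|x-y\|+\|x'-y\|\ge\tau$, then \eqref{eq:flat} is trivial. Otherwise the three mutual distances are below $\rho$, so each is at least $\ell$ times the corresponding latent distance. The claim then follows from
\[
\|x-x'-\nabla G(z)(z_1-z_2)\|\le\tfrac H2\big(|z_1-z|+|z_2-z|\big)|z_1-z_2| .\qedhere
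\]
\end{proof}

We apply the next result to real and imaginary parts, with the counting measure on $\N\times\{1,2\}$. The map in it is a weighted least squares projection.

\begin{lemma}[Dolbeault and Cohen {\cite[Theorem 1]{DC}}]\label{lem:DC}
There is an absolute constant $C_0\ge1$ with the following property. For every subspace $T\subset\lnn$ of dimension at most $k$, there is a random linear map $\Lambda\colon\lnn\to T$ that reads at most $C_0k$ coordinates and satisfies
\[
\|\Lambda w-w\|_{L^2}\le C_0\dist(w,T)\qquad\text{for every }w\in\lnn .
\]
\end{lemma}

In particular, $\Lambda$ is almost surely the identity on $T$, and $\|\Lambda w\|_{L^2}\le2C_0\|w\|$.

For the rest of this subsection we rescale so that $\tau=1$. We write $M=R(G)$ and fix an enumerated countable dense subset $M'\subseteq M$.

The next lemma is what makes recovery exact. A Gauss--Newton iteration would need fresh samples forever, since its iterates depend on the samples already used. We replace the iterates by random roundings of the true signal, which are independent of the samples. One batch then serves at every scale.

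\begin{lemma}\label{lem:exact}
Let $y_0\in M$, $r_0=c(\delta/k)^2$ with $c$ small enough, and $M_0=\{x\in M:\|x-y_0\|<r_0\}$. There is a nonadaptive strategy with $C_0k$ samples that recovers each $x\in M_0$ exactly with probability at least $1-\delta/2$.
\end{lemma}

\begin{proof}
Let $T=T_{y_0}$ and let $P_0$ be the orthogonal projection onto $T$. By \eqref{eq:flat},
\begin{equation}\label{eq:chart}
\|P_0(x-x')\|\ge\tfrac34\|x-x'\|\qquad(x,x'\in M_0).
\end{equation}
Put $r_t=2^{-t}r_0$. For each $t\ge1$, partition $T$ by a uniformly shifted grid of cubes of side $r_t/(2\sqrt k)$. The preimages of these cubes in $M_0$ under $P_0$ are the \emph{cells} of level $t$. By \eqref{eq:chart} they have diameter at most $r_t$. Let $y_t(x)$ be the first point of $M'$ in the level $t$ cell of $x$, if there is one, and let $y_0(x)=y_0$.

Independently of the grids, draw the map $\Lambda$ of Lemma~\ref{lem:DC} for $T$. Call $x\in M_0$ \emph{good} if the following hold for every $t\ge0$:
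\begin{enumerate}
\item[(G1)] the closed ball in $T$ with center $P_0x$ and radius $4r_t^{7/4}$ lies in a single cube of level $t+1$;
\item[(G2)] $\|\Lambda v\|\le r_t^{-1/4}\|v\|$ for all $v\in T_{y_t(x)}+T_{y_{t+1}(x)}+\R\,(x-y_t(x))$.
\end{enumerate}
Under (G1), each cell of $x$ is a neighborhood of $x$ in $M$, so all the points $y_t(x)$ exist.

\emph{A fixed $x$ is good with high probability.} At index $t$, condition (G1) fails with probability at most
\[
k\cdot\frac{8r_t^{7/4}}{r_{t+1}/(2\sqrt k)}=32k^{3/2}r_t^{3/4}.
\]
Given the grids, the subspace in (G2) is deterministic and has dimension at most $3k$. The squared Hilbert--Schmidt norm of $\Lambda$ on it has mean at most $12C_0^2k$. By Markov's inequality, (G2) fails at index $t$ with probability at most $12C_0^2kr_t^{1/2}$. The sum of both bounds over $t$ is at most $\delta/2$ if $c$ is small.

\emph{The map $\Lambda$ is injective on good points.} Let $x,x'$ be good, put $w=x-x'$, and assume $\Lambda w=0$. Suppose that $y_s(x)=y_s(x')=:y_s$ for all $s\le t$, which is true for $t=0$. Let $P_s$ be the orthogonal projection onto $T_{y_s}$. Then
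\begin{equation}\label{eq:tel}
w=P_0w+\sum_{s<t}(P_{s+1}-P_s)w+(I-P_t)(x-y_t)-(I-P_t)(x'-y_t).
\end{equation}
By \eqref{eq:flat}, $\|(I-P_s)w\|\le2r_s\|w\|$, and so $\|(P_{s+1}-P_s)w\|\le3r_s\|w\|$. Again by \eqref{eq:flat}, each of the last two terms in \eqref{eq:tel} has norm at most $r_t^2$.

Apply $\Lambda$ to \eqref{eq:tel}. It annihilates $w$ and fixes $P_0w$. Each remaining term lies in a subspace covered by (G2) for $x$ or for $x'$. With \eqref{eq:chart}, this gives
\[
\tfrac34\|w\|\le\|P_0w\|\le3\sum_{s\ge0}r_s^{3/4}\|w\|+2r_t^{7/4}\le\tfrac14\|w\|+2r_t^{7/4}.
\]
Thus $\|w\|\le4r_t^{7/4}$, and (G1) yields $y_{t+1}(x)=y_{t+1}(x')$. By induction this bound holds for every $t$, so $w=0$.

The strategy computes $\Lambda x$ from its samples and returns the unique good point with that image, or $y_0$ if there is none. Goodness is a Borel condition, so this rule is measurable by the Lusin--Souslin theorem.
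\end{proof}

\begin{lemma}\label{lem:boost}
Let $x\in M$ and $0<\varepsilon\le s$, and let $\hat w$ be a random vector with $\|\hat w-x\|_{L^2}\le s$. From $\varepsilon$ and $n$ independent copies of $\hat w$ one can select $y\in M'$ such that
\[
\Prob(\|y-x\|>25us)\le(2u)^{-n}\qquad\text{for all }u\ge1 .
\]
\end{lemma}

\begin{proof}
Among closed balls that are centered at a copy and contain more than half of the copies, take a smallest one, with center $\tilde w$. Each copy is farther than $4us$ from $x$ with probability at most $(4u)^{-2}$. So, except with probability $2^n(4u)^{-n}$, more than half of the copies are within $4us$ of $x$. In that case the chosen ball has radius at most $8us$ and contains one of those copies, whence $\|\tilde w-x\|\le12us$. Take the first $y\in M'$ with $\|y-\tilde w\|\le\dist(\tilde w,M)+\varepsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
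Center $G$, so that $V\le\En\le kL^2\le A$. Set
\[
C_1=75C_0,\qquad a_0=C_1^{-2},\qquad\theta=a_0/225,\qquad n=\lceil\log_2(8/\delta)\rceil .
\]

\emph{Step 1: the set $\Omega$.} By \eqref{eq:env1} there is $N\le e^{CA}$ with $\Delta_N^2\le\theta^2/20$. By Markov's inequality we can fix one envelope $\beta$ such that
\[
\|\beta\|^2\le3NA,\qquad\int f^2d\gamma\le\frac{3\theta^2}{20},\qquad\text{where } f(z)=\dist(G(z),K_\beta).
\]
Define
\[
\Omega=\{z: f(z)\le2\theta,\ |z|\le5\sqrt k\}.
\]
Its complement has measure at most $3/80+1/25<1/10$. Since $f$ is $L$-Lipschitz, \eqref{eq:lsi} also bounds this measure by $e^{-\theta^2k/(2A)}+e^{-8k}$.

From now on $x=G(z)$ with $z\in\Omega$, and $\|x_0-x\|\le\varepsilon\le\theta$.

\emph{Step 2: global localization.} Apply Lemma~\ref{lem:pac} with $\nu=\mathcal N(z,\theta^2A^{-1}I)$. We have
\[
\int\|G-x_0\|^2d\nu\le4\theta^2,\qquad\KL(\nu)\le13k+\frac k2\log\frac A{\theta^2}.
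\]
So at most $ke^{CA}$ samples give $\|\hat x-\Pi_\beta x_0\|_{L^2}\le6\theta$. Moreover $\|\Pi_\beta x_0-x\|\le\varepsilon+f(z)\le3\theta$, and hence $\|\hat x-x\|_{L^2}\le9\theta$. We repeat this $n$ times. Lemma~\ref{lem:boost} with $u=1$ yields $y\in M'$ with $\|y-x\|\le a_0$, except with probability $2^{-n}$.

\emph{Step 3: Gauss--Newton steps.} Suppose that we hold $y\in M'$ with $\|y-x\|\le a$. By \eqref{eq:flat} with $x'=y$, we have $\dist(x_0-y,T_y)\le a^2+\varepsilon$. Draw a fresh map $\Lambda$ for $T_y$ and put $\hat w=y+\Lambda(x_0-y)$. Conditionally on the past,
\[
\|\hat w-x\|_{L^2}\le C_0(a^2+\varepsilon)+\varepsilon\le3C_0\max\{a^2,\varepsilon\}.
\]
By Lemma~\ref{lem:boost}, $nC_0k$ samples give $y^+\in M'$ with
\begin{equation}\label{eq:step}
\Prob\big(\|y^+-x\|>C_1u\max\{a^2,\varepsilon\}\big)\le(2u)^{-n}\qquad(u\ge1).
\end{equation}

Define $a_{t+1}=a_t^{3/2}$ and $u_t=a_t^{-1/2}/C_1$, so that $u_t\ge2^t$. While $a_t^2>\varepsilon$, inequality \eqref{eq:step} with $u=u_t$ improves the error bound from $a_t$ to $a_{t+1}$. After at most $C\log\log(1/\varepsilon)$ steps we have $a_t^2\le\varepsilon$. One more step, with $u=1$, gives a point of $M'$ within $C_1\varepsilon$ of $x$. The total failure probability of Steps 2 and 3 is at most
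\[
2^{-n}\Big(2+\sum_{t\ge0}2^{-t}\Big)\le\frac\delta2 .
\]
This proves (ii).

\emph{Step 4: termination.} If $x_0=x$, run Steps 2 and 3 with $\varepsilon=\min\{\theta,r_0/(2C_1)\}$, where $r_0$ is as in Lemma~\ref{lem:exact}. Then apply that lemma around the resulting point, with fresh randomness. Since $\log\log(1/\varepsilon)\le C\log\log(4k/\delta)$, this proves (i).
\end{proof}

\subsection{Lower bounds}

All the lower bounds use signals whose coordinates are rarely nonzero.

\begin{lemma}\label{lem:blind}
Let $x_0=X+X'$, where $X$ and $X'$ are independent and supported on $J\subseteq\N$ and on its complement, respectively. Assume $\Prob(X_j\ne0)\le\zeta$ for every $j$. Consider any strategy, and let $m_J$ be the number of its samples that fall in $J$. For every integer $s\ge0$ there is a random variable $\xi\in[0,1]$ with
\[
\big\|\hat x|_J-X\big\|^2\ge(1-\xi)\|X\|^2,\qquad\E\xi\le(s+1)\zeta+\Prob(m_J>s).
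\]
In particular, $s=m$ gives $\E\xi\le(m+1)\zeta$.
\end{lemma}

\begin{proof}
Run the strategy on $X'$ with the same internal randomness, and let $w$ be its output restricted to $J$. This run is independent of $X$. With probability at least $1-s\zeta$, the vector $X$ vanishes at the first $s$ indices of $J$ that this run requests, or at all of them if there are fewer. If in addition $m_J\le s$, the two runs coincide.

Put $\xi=1$ when the runs differ. Otherwise put $\xi=\sum_{j:X_j\ne0}|w_j|^2/\|w\|^2$, with $0/0=0$. By independence, this ratio has mean at most $\zeta$. By Cauchy--Schwarz, the squared distance from $X$ to the line spanned by $w$ is at least $(1-\xi)\|X\|^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Let $h=\log(m/k)$. For the upper bound, center $G$ and use \eqref{eq:envrec} and \eqref{eq:env1} with $N=\lfloor e^h/h^3\rfloor$. Then $\Delta_N^2\le(2+o(1))k/h$, and the other terms are $o(\sqrt{k/h})$.

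For the lower bound, fix $\varepsilon>0$ and set
\[
k_0=\big\lceil\min\{h^2,\sqrt{kh}\}\big\rceil,\qquad t^2=2(1+\varepsilon)^2h .
\]
Then $t\to\infty$, $t^2=o(k_0)$ and $k_0=o(k)$.

\emph{One block.} Fix a nonzero smooth function $\chi$ supported in $[0,1]$. Let $\psi(u)$ be the multiple of $e^{u^2/4}\chi(u-t)$ for which $\int\psi'^2d\gamma=1$. Then
\[
\int\psi^2d\gamma=\frac{\int\chi(v)^2dv}{\int\big(\chi'(v)+\frac{t+v}2\chi(v)\big)^2dv}=\frac{4+o(1)}{t^2}.
\]
For $a,z\in\R^{k_0}$ write $\vartheta=z/|z|$ and $u=\langle a,\vartheta\rangle$. Define $g_a(z)=|z|\psi(u)$ if $|a|^2\le(1+\varepsilon)k_0$, and $g_a=0$ otherwise. In the first case
\[
\nabla g_a(z)=\psi(u)\vartheta+\psi'(u)(a-u\vartheta).
\]
If $a$ is standard Gaussian, then $u$ and $a-u\vartheta$ are independent standard Gaussians on $\R$ and on $\vartheta^\perp$. Using also that $u^2=o(k_0)$ on the support of $\psi$, we get, for large $t$,
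\[
\E_a\big[\nabla g_a\nabla g_a^\top\big]\preceq I,\qquad\E_a\,g_a(z)^2=\frac{4+o(1)}{t^2}|z|^2 .
\]
By homogeneity and the uniform law of large numbers on the unit sphere, there are finitely many points $a_1,\dots,a_n$ such that $g=((1+\varepsilon)n)^{-1/2}(g_{a_j})_{j\le n}$ is $1$-Lipschitz and
\[
\|g(z)\|^2\ge\frac{4|z|^2}{(1+\varepsilon)^2t^2}=\frac{2|z|^2}{(1+\varepsilon)^4h}.
\]
By the bound on spherical caps, each coordinate of $g$ is nonzero on a set of Gaussian measure at most $e^{-t^2/(2+2\varepsilon)}=e^{-(1+\varepsilon)h}=:\zeta$.

\emph{Direct sum.} Take $Q=\lfloor k/k_0\rfloor$ disjoint blocks $z^1,\dots,z^Q$ of $k_0$ latent variables. Let $G(z)=(g(z^1),\dots,g(z^Q))$, which is $1$-Lipschitz. Apply Lemma~\ref{lem:blind} to each block with $s=\lceil k_0e^{(1+\varepsilon/2)h}\rceil$. At most $m/s$ blocks receive more than $s$ samples, so
\[
\frac1Q\sum_{i}\E\xi_i\le(s+1)\zeta+\frac m{sQ}=o(1).
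\]
Since $\E[\xi_i|Z^i|^2]\le k_0\E\xi_i+\sqrt{2k_0}$, it follows that
\[
\E\|\hat x-G(Z)\|^2\ge\frac{2}{(1+\varepsilon)^4h}\sum_i\E\big[(1-\xi_i)|Z^i|^2\big]\ge\frac{(2-o(1))k}{(1+\varepsilon)^4h}.
\]
Letting $\varepsilon\to0$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nec}]
Parts (a) and (b) share a construction. Let $e_0,e_1,\dots$ be canonical basis vectors. Let $\vartheta_1,\vartheta_2,\dots$ be functions with values in $[0,\pi/2]$, at most one of which is nonzero at any point. Put
\begin{equation}\label{eq:tensor}
\Phi(z)=\cos\Big(\sum_l\vartheta_l(z)\Big)e_0+\sum_l\sin(\vartheta_l(z))\,e_l,\qquad g(z)=\Phi(z)\otimes z .
\end{equation}
The vectors $\Phi(z)$ have unit norm and nonnegative inner products. Considering the two signs of $\langle z,z'\rangle$, we find
\[
\|g(z)-g(z')\|^2=|z|^2+|z'|^2-2\langle\Phi(z),\Phi(z')\rangle\langle z,z'\rangle\ge\tfrac12|z-z'|^2 .
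\]

(a) Take a maximal $\sqrt k$-separated set $z_1,\dots,z_n$ on the sphere of radius $\sqrt k$. The cap bound gives $n\ge e^{k/8}$. Fix a smooth $\phi\colon\R\to[0,\pi/2]$ with $\phi(0)=\pi/2$ and $\phi=0$ on $[1/5,\infty)$. Let $G=g$ with $\vartheta_l(z)=\phi(|z-z_l|^2/k)$.

The first two derivatives of $\Phi$ have operator norms at most $C/\sqrt k$ and $C/k$, and they vanish for $|z|>2\sqrt k$. So $L\le C$, and $\nabla G$ is $C/\sqrt k$-Lipschitz. Lemma~\ref{lem:flat} gives $\tau\ge c\sqrt k$, hence $A\le C$.

The vectors $G(z_l)-G(0)=e_l\otimes z_l$ have disjoint supports, so $\|\alpha\|^2\ge n$. Now apply Lemma~\ref{lem:blind} to $X=G(z_l)$ with $l$ uniformly distributed. Relative error at most $1/2$ forces $\xi\ge3/4$, which has probability at most $4(m+1)/(3n)$. The bound on $m$ follows.

(b) Let $k_0=\lfloor\frac\kappa8\log k\rfloor$, $\rho=\sqrt{k_0}/4$ and $r=\sqrt{k_0}/\kappa$. Take a homogeneous Poisson process $(c_l)$ in $\R^{k_0}$ with one expected point in each ball of radius $\rho+r$. Let $E_l$ be the set of $z$ with $|z|\le2\sqrt{k_0}$ that are within $\rho$ of $c_l$ and farther than $\rho+r$ from all other points of the process. These sets are at mutual distance at least $r$. Bounding the Gaussian density by its maximum gives
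\[
\gamma(E_l)\le(e\rho^2/k_0)^{k_0/2}\le2^{-k_0}.
\]
A given $z$ with $|z|\le2\sqrt{k_0}$ belongs to $E=\bigcup_lE_l$ with probability $e^{-1}(1+4/\kappa)^{-k_0}\ge e^{-1}k^{-1/2}$. We may therefore fix a realization with $\gamma(E)\ge1/(4\sqrt k)$.

Use \eqref{eq:tensor} with $\vartheta_l=\frac\pi2(1-2\dist(\cdot,E_l)/r)_+$, for the finitely many nonempty $E_l$. Then $\Phi$ is $\pi/r$-Lipschitz and constant for $|z|\ge3\sqrt{k_0}$. So $g$ is Lipschitz with constant $1+3\pi\kappa\le10\kappa$. Let $G$ be the direct sum of $Q=\lfloor k/k_0\rfloor$ copies of $g$ and of the identity on the remaining variables. Since $Q/\sqrt k\to\infty$, some block $Z^i$ lies in $E$ with probability $1-o(1)$.

Fix $i$. On the event $Z^i\in E$, the signal is unchanged if its $i$-th block is replaced by $X=g(Z^i)\mathbf 1_E(Z^i)$. As $g(z)=e_l\otimes z$ on $E_l$, each coordinate of $X$ is nonzero with probability at most $2^{-k_0}$. Exact recovery of a nonzero $X$ forces $\xi=1$ in Lemma~\ref{lem:blind}. Summing over $i$, the probability of exact recovery is at most $o(1)+k(m+1)2^{-k_0}$. This is $o(1)$, because $\frac18\log2>\frac1{12}$.

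(c) Let $\varphi$ be the standard Gaussian density on $\R^k$. Put $w=tz/\sqrt k$ and $G(z)=\varphi(\cdot-w)^{1/2}\in L^2(\R^k)$. Then $\langle G(z),G(z')\rangle=e^{-t^2|z-z'|^2/8k}$, so $L\le t/\sqrt k$. Lemma~\ref{lem:flat} applies with $H=Ct^2/k$, $\ell=ct/\sqrt k$ and $\rho=c$. It gives $\tau\ge c$ and $A\le Ct^2$.

Identify $L^2(\R^k)$ with $\lnn$ through an orthonormal basis that contains the normalized indicators of the cubes of a fine grid. Define $x_0$ by keeping only the coefficients of $G(Z)$ on those cubes whose center $a$ satisfies
\[
|a|\le3\sqrt k,\qquad\langle a,w\rangle\ge t^2/4 .
\]
For such a center, $\langle a,w\rangle$ is a centered Gaussian of variance at most $9t^2$. So each coordinate of $x_0$ is nonzero with probability at most $\zeta=e^{-t^2/288}$.

The event $t^2/2\le|w|^2\le2t^2$ has probability at least $0.99$, since $k\ge C$. On this event, for a fine enough grid, the discarded cubes lie in
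\[
\{a:|a|>2.9\sqrt k\}\cup\{a:\langle a,w\rangle<t^2/3\}.
\]
This set has $\mathcal N(w,I)$-measure at most $e^{-ck}+e^{-t^2/144}$. The error made by projecting $G(z)$ onto step functions tends to zero with the mesh, uniformly on the event. Hence, on the event, $\|x_0-G(Z)\|\le e^{-ct^2}$ and $\|x_0\|\ge1/2$. By Lemma~\ref{lem:blind}, the probability that $\|\hat x-x_0\|<1/4$ is at most $0.01+\frac43(m+1)\zeta\le0.1$.
\end{proof}

\section{Conclusions}\label{sec:concl}

Coherence measures the worst signal of a model, and that signal can be exponentially harder to recover than a typical one. For typical signals, the Gaussian latent distribution forces most of the energy into coefficients that are also large in other generated signals, in every basis. This gives a sample complexity linear in the latent dimension at any fixed accuracy, and nearly linear for exact recovery under a curvature bound. It also justifies the maximal magnitude rule that performed best in \cite{APS}, when that rule is paired with the decoder \eqref{eq:dec}.

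Several questions remain. We do not know whether the factor $\log\log k$ or the adaptivity in Theorem~\ref{thm:main} can be removed. Theorem~\ref{thm:nec}(b) leaves open whether bi-Lipschitz generators admit exact recovery from polynomially many samples, with an exponent depending on the distortion. Finally, our constants are exponential in the curvature, as they must be for stable recovery in general. It would be useful to identify properties of trained networks that give moderate constants and efficient decoders.

\end{document}
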